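\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ver}{\operatorname{ver}}
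\newcommand{\xc}{\operatorname{xc}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}

\title[Linear criteria for finite copula interpolation]
{The size of linear criteria for finite copula interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Omladi\v c, Vuk and Zalar characterized the existence of a \(d\)-copula
with exact or interval-valued data at \(n\) points by a linear system in
up to \((n+2)^d\) variables, and also by a finite list of inequalities in
the data. For every fixed \(d\geq3\) we determine the optimal worst-case
size of both kinds of criteria. We construct an equivalent linear system
with \(O(n^{d/2})\) variables, constraints and nonzero coefficients. For
suitable configurations, every linear or second-order cone formulation
needs \(\Omega(n^{d/2})\) constraints. Without auxiliary variables,
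\(\exp(O(n\log\log n))\) linear inequalities always suffice, and
\(\exp(\Omega(n\log\log n))\) can be necessary. For \(d=2\) the upper
bound on the number of inequalities remains valid, and the linear system
has size \(O(n\log n)\). In this case we prove the superlinear, but not
matching, worst-case lower bound \(\Omega(n\log\log\log n)\) on the size
of linear formulations.
\end{abstract}

\maketitle

\section{Introduction}

Fix \(d\geq2\) and a set
\(E=\{\bx_1,\ldots,\bx_n\}\subseteq[0,1]^d\). Given numbers
\(a_j\leq b_j\), one wants to know whether some \(d\)-copula \(C\)
satisfies
\begin{equation}\label{eq:problem}
 a_j\leq C(\bx_j)\leq b_j,
 \qquad j=1,\ldots,n.
\end{equation}
Exact interpolation corresponds to \(a_j=b_j\). Geometrically,
\eqref{eq:problem} asks whether a box meets the polytope
\begin{equation}\label{eq:trace}
 \cT_E:=\bigl\{(C(\bx_1),\ldots,C(\bx_n)):
 C\text{ is a \(d\)-copula}\bigr\}.
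\end{equation}
This paper studies how large a linear criterion for \eqref{eq:problem}
has to be.

Linear programming was applied to trivariate interpolation in
\cite{DeBaets}. Omladi\v c and Stopar \cite{OmSt2020,OmSt2022} described
the existence of a copula between two bounds by an infinite family of
inequalities. The closest earlier result is the criterion of Omladi\v c,
Vuk and Zalar \cite[Theorem~4.4]{OVZ}, which applies to every finite
\(E\). They pass to the grid generated by the coordinates of \(E\) and
show that \eqref{eq:problem} is equivalent to a linear system with one
variable for each node. For points in general position there are
\((n+2)^d\) nodes and \((n+1)^d\) cell constraints. They also reduce the
dual conditions to a finite test at the vertices of a subdivision of a
simplex with one coordinate for each cell. They give no general estimate
for the length of this test, and in their last section they propose
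exploiting the redundancy of the formulation.

We improve both parts of that criterion. The first step is to replace
the grid by an adaptive binary partition and to record, for each box of
the partition, only some values of its one-dimensional margins. This
gives a system equivalent to \eqref{eq:problem}, with coefficients in
\(\{-1,0,1\}\), whose total size is \(O(n^{d/2})\) for \(d\geq3\) and
\(O(n\log n)\) for \(d=2\). Every solution yields an explicit
interpolating copula. On the dual side, we show that
\(\exp(O(n\log\log n))\) test vectors suffice, whereas counting subsets of
cells would give \(\exp(O(n\log n))\). These statements form
Theorem~\ref{thm:criterion}.

We then prove that neither bound can be improved when \(d\geq3\). Let
\(\xc(\cT_E)\) be the least number of inequalities in a linear description
of \(\cT_E\) that may use arbitrarily many auxiliary variables and
equations. Put
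\[
 \lambda_d(n):=\max_{|E|\leq n}\xc(\cT_E),
 \qquad
 \varphi_d(n):=\max_{|E|\leq n}\#\{\text{facets of }\cT_E\}.
\]
Theorems~\ref{thm:conic} and~\ref{thm:facets} show that, for every fixed
\(d\geq3\),
\begin{equation}\label{eq:summary}
 \lambda_d(n)=\Theta(n^{d/2}),
 \qquad
 \log\varphi_d(n)=\Theta(n\log\log n).
\end{equation}
The lower bound \(\Omega(n^{d/2})\) persists if second-order cones or
semidefinite blocks of bounded order are allowed as constraints. In the
bivariate case, Theorem~\ref{thm:plane} gives
\[
 \Omega(n\log\log\log n)\leq\lambda_2(n)\leq O(n\log n).
\]
Thus the first formula in \eqref{eq:summary} fails for \(d=2\), although
we do not determine the order of \(\lambda_2(n)\). All lower bounds are
unconditional. They concern descriptions that are valid for all data on a
given set \(E\), and not the running time of arbitrary algorithms.

Several tools come from other fields. Partitions on whose parts all given
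boxes look like slabs were introduced by Overmars and Yap \cite{OY} for
Klee's measure problem, and the partition used here is that of Chan
\cite{Chan}. Turning a recursive algorithm into a linear formulation is a
classical principle \cite{MRC}. The first lower bound uses the
unique-disjointness inequalities of Fiorini, Massar, Pokutta, Tiwary and
de Wolf \cite{FMPTW}, in an unbalanced regime like that of
\cite[Section~7]{LRS}. To obtain the exact order, we combine them with
sunflowers, whose use in lower bounds goes back to Razborov
\cite{Razborov}, and with chains of faces, as in the work of Saunderson
\cite{Saunderson}. The facet estimates use the Beck--Fiala theorem
\cite{BF} and Riesz products of Haar functions in the style of Hal\'asz
\cite{Halasz} and Temlyakov \cite{Temlyakov}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} collects definitions and relates \(\cT_E\) to a
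cone generated by orthants. Section~\ref{sec:criterion} proves the compact
interpolation criterion. Section~\ref{sec:conic} bounds the size of linear
and conic formulations from below. Section~\ref{sec:facets} constructs
configurations with many facets and treats the bivariate case.

\section{Preliminaries}\label{sec:prelim}

We write \([N]=\{1,\ldots,N\}\) and order vectors coordinatewise. The
dimension \(d\) is fixed. Asymptotic notation refers to \(n\to\infty\),
and the implied constants depend only on \(d\).

\subsection{Copulas and orthant cones}

Put \(\mathbb I=(0,1]^d\). A \emph{box} is a nonempty set
\(\prod_\ell(\alpha_\ell,\beta_\ell]\). For \(\bx\in[0,1]^d\), let
\(O_\bx=\{\bu\in\mathbb I:\bu\leq\bx\}\). A \emph{\(d\)-copula} is a
function \(C(\bx)=\mu(O_\bx)\), where \(\mu\) is a probability measure on
\(\mathbb I\) with uniform one-dimensional margins; see \cite{DS}. The
coordinate hyperplanes through the points of \(E\) divide \(\mathbb I\)
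into at most \((n+1)^d\) boxes, called \emph{elementary cells}.

For \(\bx\in\R^d\), let \(\chi_\bx\) be the indicator function of
\(\{\bu\in\R^d:\bu\leq\bx\}\). For a finite set \(X\subseteq\R^d\), define
\[
 \bv_X(\bu)=(\chi_\bx(\bu))_{\bx\in X},
 \qquad
 \cK(X)=\cone\{\bv_X(\bu):\bu\in\R^d\}.
\]
Let \(\cV(X)\) be the linear span of the functions \(\chi_\bx\),
\(\bx\in X\), and let \(\cV_+(X)\) be the cone of its nonnegative members.
The functions \(\chi_\bx\) are linearly independent, since the matrix
\((\chi_\bx(\by))_{\bx,\by\in X}\) is unitriangular in a suitable order.
Hence \(\cK(X)\) is a full-dimensional polyhedral cone, and \(\cV_+(X)\)
is its dual cone. In particular, the facets of \(\cK(X)\) correspond to
the extreme rays of \(\cV_+(X)\). Members of \(\cV_+(X)\) with different
zero sets expose different faces of \(\cK(X)\).

Translating \(X\) or multiplying it by a positive number does not change
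\(\cK(X)\). The next statement therefore applies to a copy of any finite
set.

\begin{proposition}[Localization]\label{prop:local}
If \(E\subseteq(0,\frac14]^d\) is finite, then \(\mathbf0\in\cT_E\) and
\(\cone\cT_E=\cK(E)\).
\end{proposition}

\begin{proof}
Every point of \(\cT_E\) is an integral of \(\bv_E\), so
\(\cT_E\subseteq\cK(E)\). Every nonzero value of \(\bv_E\) is attained on
an elementary cell contained in \((0,\frac14]^d\). Let \(\mu\) be Lebesgue
measure on such a cell, or let \(\mu=0\). It suffices to complete \(\mu\)
to a measure with uniform margins without adding mass to
\((0,\frac14]^d\).

Subtract the \(\ell\)-th margin of \(\mu\) from Lebesgue measure on
\((0,1]\). The result is a nonnegative measure of mass
\(r=1-\mu(\mathbb I)>\frac12\). Let \(R_\ell\) be its distribution
function and \(R_\ell^{-1}\) its quantile function. Add to \(\mu\) the
image of Lebesgue measure on \((0,r)\) under
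\[
 t\mapsto\bigl(R_1^{-1}(t),R_2^{-1}(r-t),\ldots,R_d^{-1}(r-t)\bigr).
\]
The sum has uniform margins. Since \(R_\ell(\frac14)\leq\frac14\), an image
point in \((0,\frac14]^d\) would require both \(t\leq\frac14\) and
\(r-t\leq\frac14\), which is impossible.
\end{proof}

The set \(\cT_E\) is a polytope; see \eqref{eq:section} below. In the
situation of Proposition~\ref{prop:local}, \(\cK(E)\) is its tangent cone
at \(\mathbf0\). Thus \(\cT_E\) has at least as many faces, and at least
as many facets, as \(\cK(E)\).

\subsection{Linear and conic formulations}

Let \(\cK_1,\ldots,\cK_r\) be finite-dimensional closed convex cones. A
\emph{lift} of a polytope \(P\) over these cones is a representation
\begin{equation}\label{eq:lift}
 P=\pi\bigl(\cL\cap(\cK_1\times\cdots\times\cK_r)\bigr),
\end{equation}
where \(\cL\) is an affine subspace and \(\pi\) is an affine map. The
\emph{height} of a cone is the largest \(m\) for which it has a chain
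\(F_0\subsetneq\cdots\subsetneq F_m\) of nonempty faces. The line \(\R\)
has height \(0\), and \(\R_{\geq0}\) has height \(1\). A second-order cone
has height at most \(2\), and the cone of positive semidefinite
\(m\times m\) matrices has height \(m\); see
\cite[Section~2.2]{Saunderson}.

The \emph{extension complexity} \(\xc(P)\) is the least number of factors
\(\R_{\geq0}\) in a lift whose other factors are lines. Distinct faces of
\(P\) have distinct preimages in such a lift, and each preimage is
determined by the inequalities that are tight on it. Consequently, as
observed by Goemans \cite{Goemans},
\begin{equation}\label{eq:goemans}
 \xc(P)\geq\log_2\#\{\text{nonempty faces of }P\}.
\end{equation}

\subsection{Two combinatorial theorems}

A \emph{sunflower} is a family of distinct sets any two of which have the
same intersection, called the kernel.

\begin{theorem}[Erd\H os--Rado \cite{ER}]\label{thm:ER}
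A family of \(d\)-element sets that contains no sunflower with \(t\)
members has at most \(d!\,t^d\) members.
\end{theorem}

\begin{theorem}[Beck--Fiala \cite{BF}]\label{thm:BF}
Let \(Y\) be a finite set and \(\rho\in[0,1]\). Consider a family of
subsets of \(Y\) such that every element lies in at most \(t\) of them.
Then there is \(Y'\subseteq Y\) such that
\(\bigl||Y'\cap S|-\rho|S|\bigr|\leq t\) for every \(S\) in the family.
\end{theorem}

\section{Adaptive partitions and a compact interpolation criterion}
\label{sec:criterion}

If an orthant cuts a box in only one coordinate, then the mass of their
intersection is determined by a one-dimensional margin of the measure on
that box. We subdivide \(\mathbb I\) until every orthant \(O_\bx\),
\(\bx\in E\), cuts every part in at most one coordinate. We then use
values of the margins as variables. The last subsection counts the dual
certificates and states the criterion. Put
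\[
 \sigma_d(n)=
 \begin{cases}
 n\log n,&d=2,\\
 n^{d/2},&d\geq3.
 \end{cases}
\]

\subsection{The partition}

Let \(\Gamma=\prod_\ell(\alpha_\ell,\beta_\ell]\subseteq\mathbb I\) and
\(\bx=(x_1,\ldots,x_d)\in E\). Call the coordinate \(\ell\) of \(\bx\)
\emph{active} in \(\Gamma\) if \(O_\bx\cap\Gamma\neq\varnothing\) and
\(\alpha_\ell<x_\ell<\beta_\ell\). Call \(\bx\) \emph{critical} in
\(\Gamma\) if it has at least two active coordinates, and let \(n_\Gamma\)
be the number of critical points. A coordinate that is active in a box is
active in every larger box.

The following construction is due to Chan \cite{Chan}. We include the
proof in the form needed here.

\begin{lemma}[Weighted median partition]\label{lem:partition}
There is a finite binary tree \(\cB\) of boxes, with root \(\mathbb I\),
that has the following properties:
\begin{enumerate}
\item every inner box \(\Gamma\) is split into its two children by a
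hyperplane \(u_\ell=x_\ell\), where \(\bx\) is critical in \(\Gamma\) and
its coordinate \(\ell\) is active;
\item no point is critical in a leaf;
\item \(\sum_{\Gamma\in\cB}n_\Gamma=O(\sigma_d(n))\).
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{ridge} of \(\Gamma\) is a triple \((\bx,i,i')\) such that \(i<i'\)
are active coordinates of \(\bx\) in \(\Gamma\). We start with the single
box \(\mathbb I\) and proceed in rounds \(h=0,1,\ldots\). Let
\(p_h(i)\in\{0,\ldots,d-1\}\) be the residue of \(i-h-1\) modulo \(d\). In
round \(h\), the ridge \((\bx,i,i')\) has weight
\[
 2^{(p_h(i)+p_h(i'))/d}\in[1,4).
\]
The weight of a box is the total weight of its ridges. Initially it is at
most \(2d^2n\).

In round \(h\), let \(\ell\) be the coordinate with \(p_h(\ell)=0\). Split
each current box that has ridges involving \(\ell\) at a weighted median
\(t\) of the corresponding numbers \(x_\ell\). Leave all other boxes
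unchanged. A ridge involving \(\ell\) survives in the lower child only if
\(x_\ell<t\), and in the upper child only if \(x_\ell>t\). Each child thus
inherits at most half of the weight of these ridges. In passing to round
\(h+1\), their weights are multiplied by \(2\cdot2^{-2/d}\), and all other
weights by \(2^{-2/d}\).

Hence, at the start of round \(h\), there are at most \(2^h\) boxes, each
of weight at most \(2d^2n\,2^{-2h/d}\). No ridges remain once
\(h>H:=\frac d2\log_2(2d^2n)\). This gives (1) and (2). Since \(n_\Gamma\)
is at most the weight of \(\Gamma\) in the round in which it is split,
\[
 \sum_{\Gamma\in\cB}n_\Gamma
 \leq2d^2n\sum_{0\leq h\leq H}2^{h(1-2/d)}=O(\sigma_d(n)).\qedhere
\]
\end{proof}

\subsection{The linear system}

Put \(E(\mathbb I)=E\). For any other \(\Gamma\in\cB\), let \(E(\Gamma)\)
be the set of points that are critical in the parent of \(\Gamma\). The
\emph{knots} of \(\Gamma=\prod_\ell(\alpha_\ell,\beta_\ell]\) in
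coordinate \(\ell\) are the elements of
\[
 D_\ell(\Gamma)=\{\alpha_\ell,\beta_\ell\}\cup
 \{x_\ell:\bx\in E(\Gamma),\ \alpha_\ell<x_\ell<\beta_\ell\}.
\]
Introduce a variable \(m_\Gamma\) for each box, and a variable
\(G_{\Gamma,\ell}(t)\) for each knot \(t\in(\alpha_\ell,\beta_\ell)\). We
use the conventions
\[
 G_{\Gamma,\ell}(t)=0\quad(t\leq\alpha_\ell),
 \qquad
 G_{\Gamma,\ell}(t)=m_\Gamma\quad(t\geq\beta_\ell).
\]

For \(\bx\in E\), let \(\cB(\bx)\) be the set of maximal boxes of \(\cB\)
in which \(\bx\) is not critical. These boxes partition \(\mathbb I\), and
each of them satisfies \(\bx\in E(\Gamma)\). For \(\Gamma\in\cB(\bx)\),
set
\[
 s_\Gamma(\bx)=
 \begin{cases}
 0,&O_\bx\cap\Gamma=\varnothing,\\
 m_\Gamma,&\Gamma\subseteq O_\bx,\\
 G_{\Gamma,\ell}(x_\ell),&\ell\text{ is the only active coordinate of }
 \bx\text{ in }\Gamma.
 \end{cases}
\]
The system consists of the following conditions, for all \(\ell\in[d]\):
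\begin{align}
 &G_{\mathbb I,\ell}(t)=t,
 &&t\in D_\ell(\mathbb I),\label{eq:L1}\\
 &G_{\Gamma,\ell}(t)\leq G_{\Gamma,\ell}(t'),
 &&t<t'\text{ consecutive in }D_\ell(\Gamma),\label{eq:L2}\\
 &G_{\Gamma,\ell}(t)=G_{\Gamma',\ell}(t)+G_{\Gamma'',\ell}(t),
 &&t\in D_\ell(\Gamma')\cup D_\ell(\Gamma''),\label{eq:L3}\\
 &a_j\leq\sum_{\Gamma\in\cB(\bx_j)}s_\Gamma(\bx_j)\leq b_j,
 &&j=1,\ldots,n.\label{eq:L4}
\end{align}
Here \eqref{eq:L2} is imposed for every \(\Gamma\in\cB\), and
\eqref{eq:L3} for every inner box \(\Gamma\) with children
\(\Gamma',\Gamma''\). All terms in \eqref{eq:L3} are defined. Indeed,
Lemma~\ref{lem:partition}(1) gives
\(D_\ell(\Gamma')\cup D_\ell(\Gamma'')\subseteq D_\ell(\Gamma)\). The two
children have the same knots unless \(\ell\) is the splitting coordinate,
in which case the conventions above apply.

\begin{proposition}[Reconstruction from local margins]\label{prop:primal}
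A copula satisfying \eqref{eq:problem} exists if and only if
\eqref{eq:L1}--\eqref{eq:L4} has a solution. The system has
\(O(\sigma_d(n))\) variables, constraints and nonzero coefficients. Its
coefficient matrix has entries in \(\{-1,0,1\}\).
\end{proposition}

\begin{proof}
Suppose that a copula with measure \(\mu\) satisfies \eqref{eq:problem}.
Put
\[
 m_\Gamma=\mu(\Gamma),
 \qquad
 G_{\Gamma,\ell}(t)=\mu\{\bu\in\Gamma:u_\ell\leq t\}.
\]
Then \(s_\Gamma(\bx)=\mu(O_\bx\cap\Gamma)\), and all conditions hold.

Conversely, take a solution. Descending the tree, we construct nonnegative
measures \(\nu_{\Gamma,\ell}\), concentrated on the \(\ell\)-th side of
\(\Gamma\), such that
\begin{equation}\label{eq:nu}
 \nu_{\Gamma,\ell}((0,t])=G_{\Gamma,\ell}(t)
 \quad(t\in D_\ell(\Gamma)),
 \qquad
 \nu_{\Gamma,\ell}=\nu_{\Gamma',\ell}+\nu_{\Gamma'',\ell}.
\end{equation}
By \eqref{eq:L1}, we may take Lebesgue measure at the root. Suppose that
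\(\nu_{\Gamma,\ell}\) is given, and let \(t<t'\) be consecutive in
\(D_\ell(\Gamma')\cup D_\ell(\Gamma'')\). Let \(\delta'\) and \(\delta''\)
be the increments of \(G_{\Gamma',\ell}\) and \(G_{\Gamma'',\ell}\) from
\(t\) to \(t'\). They are nonnegative by \eqref{eq:L2}, and their sum is
\(\nu_{\Gamma,\ell}((t,t'])\) by \eqref{eq:L3}. On \((t,t']\), define
\[
 \nu_{\Gamma',\ell}=\frac{\delta'}{\delta'+\delta''}\,\nu_{\Gamma,\ell},
 \qquad
 \nu_{\Gamma'',\ell}=\frac{\delta''}{\delta'+\delta''}\,\nu_{\Gamma,\ell},
\]
where both measures are zero if \(\delta'+\delta''=0\). The increment of a
child vanishes outside its own side. Hence the new measures are
concentrated as required, and \eqref{eq:nu} holds.

Each \(\nu_{\Gamma,\ell}\) has total mass \(m_\Gamma\). Set
\begin{equation}\label{eq:interpolant}
 \mu=\sum_{\substack{\Gamma\text{ a leaf}\\m_\Gamma>0}}
 m_\Gamma^{1-d}\,\nu_{\Gamma,1}\otimes\cdots\otimes\nu_{\Gamma,d}.
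\end{equation}
The restriction of \(\mu\) to a leaf \(\Gamma\) has margins
\(\nu_{\Gamma,\ell}\). By \eqref{eq:nu} and induction, the same holds for
every \(\Gamma\in\cB\). At the root, this says that \(\mu\) defines a
copula \(C\). For \(\Gamma\in\cB(\bx)\), it gives
\(\mu(O_\bx\cap\Gamma)=s_\Gamma(\bx)\). Thus the sum in \eqref{eq:L4} is
\(C(\bx_j)\).

A box \(\Gamma\) accounts for \(O(1+|E(\Gamma)|)\) variables and
constraints in \eqref{eq:L1}--\eqref{eq:L3}, and each of these constraints
has at most three terms. It contributes at most \(|E(\Gamma)|\) terms to
the sums in \eqref{eq:L4}. Since \(n_\Gamma\geq1\) for inner boxes,
\[
 \sum_{\Gamma\in\cB}(1+|E(\Gamma)|)
 \leq1+n+4\sum_{\Gamma\in\cB}n_\Gamma=O(\sigma_d(n)).\qedhere
\]
\end{proof}

\subsection{Dual certificates}

Extend \(\bx_1,\ldots,\bx_n\) to a list of length \(p=(d+1)n+1\) by
appending \((1,\ldots,1)\) and the points
\((1,\ldots,1,x_\ell,1,\ldots,1)\), where \(\bx\in E\) and \(\ell\in[d]\).
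Repetitions are allowed. For \(s>n\), let \(a_s=b_s\) be the common value
of all copulas at \(\bx_s\). Put
\[
 \bv(\bu)=(\chi_{\bx_s}(\bu))_{s=1}^p,
 \qquad
 \cK^+=\cone\{\bv(\bu):\bu\in\mathbb I\}.
\]
The map \(\bv\) is constant on elementary cells, and
\begin{equation}\label{eq:section}
 \cT_E=\{\mathbf q\in\R^n:(\mathbf q,a_{n+1},\ldots,a_p)\in\cK^+\}.
\end{equation}
One inclusion follows by integrating \(\bv\). For the other, regard the
coefficients of a conic combination as masses and spread them uniformly
over the cells. Each marginal distribution function then agrees with the
identity at the grid coordinates and is linear between them.

\begin{lemma}[Counting faces]\label{lem:faces}
The cone \(\cK^+\) has \(\exp(O(n\log\log n))\) faces.
\end{lemma}

\begin{proof}
Given a nonempty face \(F\), choose a basis of its span among the
generators that it contains. Then \(F\) is the smallest face containing
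the sum of this basis. It therefore suffices to count the vectors
\(\bv(Y)\), where \(Y\) is a set of at most \(p\) cells and \(\bv(Y)\) is
the sum of their generators. The \(s\)-th coordinate of \(\bv(Y)\) is the
number of cells of \(Y\) contained in \(O_{\bx_s}\).

Put \(k=\lceil\log_2(n+1)\rceil\) and \(t=(k+1)^d\), and index the cells
in the natural way by elements of \([2^k]^d\). Every cell belongs to \(t\)
products of dyadic index intervals. Every orthant is a disjoint union of
at most \(t\) such products. Theorem~\ref{thm:BF} with \(\rho=1/k\) gives
\(Y'\subseteq Y\) such that
\[
 |Y'|\leq p/k+t,
 \qquad
 \|\bv(Y)-k\,\bv(Y')\|_\infty\leq kt^2.
\]
There are at most \((2^{kd}+1)^{p/k+t}=2^{O(n)}\) possible sets \(Y'\).
For each of them there are at most
\((2kt^2+1)^p=\exp(O(n\log\log n))\) possible integer vectors \(\bv(Y)\).
\end{proof}

As in \cite{OVZ}, we use the support function of the data box and
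subdivide its domain according to signs. Our multipliers, however, are
indexed only by the \(p\) listed points. For \(\bw\in\R^p\), let
\[
 \Psi(\bw)=\sum_{w_s>0}w_sb_s+\sum_{w_s<0}w_sa_s.
\]
For \(S\subseteq[p]\), consider the pointed polyhedral cone
\[
 W_S=\bigl\{\bw:\langle\bw,\bv(\bu)\rangle\geq0\ (\bu\in\mathbb I),\quad
 w_s\geq0\ (s\in S),\quad w_s\leq0\ (s\notin S)\bigr\}.
\]
Let \(\cW_E\) be the set of vectors of \(\ell_1\)-norm one that span an
extreme ray of some \(W_S\). This set depends only on \(E\).

\begin{theorem}[Compact copula interpolation criterion]
\label{thm:criterion}
Fix \(d\geq2\). Let \(E\subseteq[0,1]^d\) have \(n\) points, and let
\(a_j\leq b_j\) for \(j\in[n]\). The following statements are equivalent:
\begin{enumerate}
\item Some \(d\)-copula satisfies \eqref{eq:problem}.
\item The linear system \eqref{eq:L1}--\eqref{eq:L4} is feasible.
\item \(\Psi(\bw)\geq0\) for every \(\bw\in\cW_E\).
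\end{enumerate}
The system in \textup{(2)} has \(O(n^{d/2})\) variables, constraints and
nonzero coefficients if \(d\geq3\), and \(O(n\log n)\) if \(d=2\).
Condition \textup{(3)} consists of \(\exp(O(n\log\log n))\) linear
inequalities in the data.
\end{theorem}

\begin{proof}
The assertions about (2) are Proposition~\ref{prop:primal}. By
\eqref{eq:section}, statement (1) holds exactly when the compact set
\(\prod_{s=1}^p[a_s,b_s]\) meets \(\cK^+\). The maximum of
\(\langle\bw,\cdot\rangle\) on this set is \(\Psi(\bw)\). By separation,
(1) is therefore equivalent to \(\Psi\geq0\) on the dual cone of
\(\cK^+\). That cone is the union of the cones \(W_S\), and \(\Psi\) is
linear on each of them. This proves the equivalence of (1) and (3).

An extreme ray of \(W_S\) spans the solution space of the constraints that
are tight on it. Thus \(\bw\in\cW_E\) is determined by the face
\(\cK^+\cap\bw^\perp\) and by its sign vector in \(\{-1,0,1\}^p\). Hence
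\(|\cW_E|\) is at most \(3^p\) times the number of faces of \(\cK^+\), and
Lemma~\ref{lem:faces} applies.
\end{proof}

For exact data, the theorem gives
\begin{equation}\label{eq:upper}
 \lambda_d(n)=O(\sigma_d(n)),
 \qquad
 \log\varphi_d(n)=O(n\log\log n).
\end{equation}

\begin{example}[Two incomparable points]
Let \(\bx_1=(\frac25,\frac35)\) and \(\bx_2=(\frac35,\frac25)\), with
prescribed values \(q_1,q_2\). Split the square at \(u_1=\frac25\). The
left box \(\Gamma_1\) is a leaf. In the right box only \(\bx_2\) is
critical, and we split it at \(u_2=\frac25\). Call its lower part
\(\Gamma_2\), and put \(s=G_{\Gamma_1,2}(\frac25)\). The equations give
\[
 G_{\Gamma_1,2}(\tfrac35)=q_1,
 \qquad
 G_{\Gamma_2,1}(\tfrac35)=q_2-s,
\]
and they determine all other variables. The inequalities \eqref{eq:L2}
reduce to
\[
 0\leq s\leq q_i\leq\min\{\tfrac25,s+\tfrac15\},
 \qquad i=1,2.
\]
Eliminating \(s\), we obtain
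\(\cT_E=\{\mathbf q\in[0,\frac25]^2:|q_1-q_2|\leq\frac15\}\).
\end{example}

\section{A lower bound for linear and conic formulations}\label{sec:conic}

We show that the exponent \(d/2\) is already forced when one prescribes
all bivariate margins of the measure on a discretized subcube. Let
\[
 X_N=\{\bx\in[N]^d:x_\ell=N\text{ for all but at most two }\ell\},
 \qquad
 E_N=\tfrac1{4N}X_N.
\]
Then \(|E_N|\leq\binom d2N^2\). The nonzero values of \(\bv_{X_N}\) are the
vectors \(\bv_{X_N}(\bu)\) with \(\bu\in[N]^d\).

Identify \(\bu\in[N]^d\) with the \(d\)-element set
\(\{(\ell,u_\ell):\ell\in[d]\}\). For \(A\subseteq[d]\times[N]\), put
\[
 Z_A=\{\bu\in[N]^d:|\bu\cap A|=1\}.
\]
The function \((|\bu\cap A|-1)^2\) is a sum of functions of two
coordinates of \(\bu\). On \([N]^d\), every such function is a linear
combination of the \(\chi_\bx\), \(\bx\in X_N\). Hence there is a vector
\(\bw_A\) with
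\begin{equation}\label{eq:udisj}
 \langle\bw_A,\bv_{X_N}(\bu)\rangle=(|\bu\cap A|-1)^2,
 \qquad\bu\in[N]^d.
\end{equation}
In particular, \(\langle\bw_A,\cdot\rangle\) is nonnegative on
\(\cK(X_N)\), and therefore on \(\cT_{E_N}\).

From now on, \(A\) is a uniformly random subset of \([d]\times[N]\). The
next lemma limits the contribution of a single cone to a lift. The
sequential sampling step in its proof is of the kind used in \cite{KKT}.

\begin{lemma}[Contribution of one cone]\label{lem:one-cone}
Let \(\cK\) be a closed convex cone of height \(m\), and let \(y^0\) and
\(y(\bu)\), \(\bu\in[N]^d\), be points of \(\cK\). For
\(Z\subseteq[N]^d\), let \(F(Z)\) be the smallest face containing \(y^0\)
and all \(y(\bz)\) with \(\bz\in Z\). Put
\[
 \theta(\bu)=\Pr\bigl(y(\bu)\notin F(Z_A)\bigm|
 \bu\cap A=\varnothing\bigr).
\]
Then \(\sum_{\bu}\theta(\bu)\leq C_d\,m^d\), where \(C_d\) depends only on
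\(d\).
\end{lemma}

\begin{proof}
If \(m=0\), then \(F(Z)=\cK\) for all \(Z\), so \(\theta=0\). Assume that
\(m\geq1\), and let \(T\geq1\) be an integer. We claim that every
sunflower \(S\subseteq[N]^d\) with \(2^{d+1}mT\) members contains some
\(\bu\) with \(\theta(\bu)\leq2^{-T}\).

Order \(S\), and select its members independently with probability
\(\rho=2^{-d}/T\). Call \(\bz\in S\) \emph{new} if \(y(\bz)\notin F(Z)\),
where \(Z\) is the set of its selected predecessors. Each member that is
both new and selected strictly enlarges the current face. Hence there are
at most \(m\) such members. Whether \(\bz\) is new is independent of
whether it is selected, so
\[
 \rho\sum_{\bz\in S}\Pr(\bz\text{ is new})\leq m.
\]
Since \(\rho|S|=2m\), some \(\bu\in S\) is new with probability at most
\(\frac12\). As \(F\) is monotone, a random subset
\(Z\subseteq S\setminus\{\bu\}\) with inclusion probability \(\rho\)
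satisfies \(\Pr(y(\bu)\notin F(Z))\leq\frac12\). Let \(Z^*\) be the union
of \(T\) independent copies of \(Z\). Then
\[
 \Pr\bigl(y(\bu)\notin F(Z^*)\bigr)\leq2^{-T},
\]
and the members of \(S\setminus\{\bu\}\) belong to \(Z^*\) independently,
with probability at most \(T\rho=2^{-d}\).

Now condition on \(\bu\cap A=\varnothing\). The kernel of \(S\) then misses
\(A\). Outside the kernel, the members of \(S\) are pairwise disjoint and
have a common size \(s\in[d]\). Therefore the members of
\(S\setminus\{\bu\}\) belong to \(Z_A\) independently, with probability
\(s2^{-s}\geq2^{-d}\). We can thus couple the two random sets so that
\(Z^*\subseteq Z_A\). This proves the claim.

By Theorem~\ref{thm:ER}, at most \(d!\,(2^{d+1}mT)^d\) points satisfy
\(\theta(\bu)>2^{-T}\). Grouping the points with
\(2^{-T}<\theta(\bu)\leq2^{1-T}\), we obtain
\[
 \sum_\bu\theta(\bu)
 \leq\sum_{T\geq1}2^{1-T}d!\,(2^{d+1}mT)^d=:C_d\,m^d.\qedhere
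\]
\end{proof}

\begin{theorem}[Optimal size of a formulation]\label{thm:conic}
Let \(d\geq2\). If \(\cT_{E_N}\) has a lift over closed convex cones of
heights \(m_1,\ldots,m_r\), then
\begin{equation}\label{eq:conic}
 m_1^d+\cdots+m_r^d\geq N^d/C_d.
\end{equation}
Consequently, \(\lambda_d(n)=\Theta(n^{d/2})\) for every fixed \(d\geq3\).
\end{theorem}

\begin{proof}
Consider a lift \eqref{eq:lift}. By Proposition~\ref{prop:local}, its
feasible set contains a point \(y^0\) with \(\pi(y^0)=\mathbf0\), and
points \(y(\bu)\) with
\[
 \pi(y(\bu))=\varepsilon_\bu\bv_{X_N}(\bu),
 \qquad\varepsilon_\bu>0,\quad\bu\in[N]^d.
\]
Use their components \(y_i^0,y_i(\bu)\in\cK_i\) to define \(F_i\) and
\(\theta_i\) as in Lemma~\ref{lem:one-cone}.

Let \(\bu\cap A=\varnothing\), and suppose that \(y_i(\bu)\in F_i(Z_A)\)
for every \(i\). Let \(\bar y\) be the average of \(y^0\) and the points
\(y(\bz)\), \(\bz\in Z_A\). The smallest face of \(\cK_i\) containing
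\(\bar y_i\) is \(F_i(Z_A)\), so \(\bar y_i\) lies in the relative interior
of this face. Hence \(y'=\bar y+\delta(\bar y-y(\bu))\) is feasible for
small \(\delta>0\). But \eqref{eq:udisj} gives
\[
 \langle\bw_A,\pi(y')\rangle=-\delta\varepsilon_\bu<0,
\]
which contradicts \(\pi(y')\in\cT_{E_N}\).

It follows that \(\sum_i\theta_i(\bu)\geq1\) for every \(\bu\). Summing
over \(\bu\) and applying Lemma~\ref{lem:one-cone} proves
\eqref{eq:conic}. For a linear formulation, the left-hand side is the
number of inequalities. Taking
\(N=\lfloor(n/\binom d2)^{1/2}\rfloor\) gives
\(\lambda_d(n)=\Omega(n^{d/2})\). The upper bound is \eqref{eq:upper}.
\end{proof}

\begin{remark}
For the same configurations, \eqref{eq:conic} shows that a second-order
cone formulation needs \(\Omega(n^{d/2})\) cones, whatever their
dimensions. A semidefinite formulation with blocks of order at most \(m\)
needs \(\Omega(n^{d/2}/m^d)\) blocks.
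\end{remark}

\section{The number of irredundant inequalities}\label{sec:facets}

We now show that the factor \(\log\log n\) in Theorem~\ref{thm:criterion}
is necessary for \(d\geq3\). We first construct a polyhedron of bivariate
step functions with many vertices. Its definition involves an auxiliary
function with many corners. In dimension three, many layers can share this
function, so that its cost becomes negligible.

\subsection{A bivariate polyhedron}

For integers \(s,t\geq0\), an \emph{\((s,t)\)-rectangle} is a subset of
\((0,1]^2\) of the form
\[
 \bigl((i-1)2^{-s},i2^{-s}\bigr]\times\bigl((i'-1)2^{-t},i'2^{-t}\bigr],
 \qquad i\in[2^s],\quad i'\in[2^t].
\]
We call it a dyadic rectangle of \emph{order} \(s+t\), with column index
\(i\) and row index \(i'\). Fix integers \(k\geq0\) and
\(1\leq j\leq k+1\). Let \(\cU\) be the span of the indicator functions of
all dyadic rectangles of order \(k+2\), regarded as functions on
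\(\R^2\).

Put \(N=2^{k+j+1}\), and let \(Y\) be the Hammersley set
\[
 Y=\Bigl\{\Bigl(\frac{i+1/2}{N},\frac{i^*+1/2}{N}\Bigr):0\leq i<N\Bigr\},
\]
where \(i^*\) is obtained by reversing the \(k+j+1\) binary digits of
\(i\). The points of \(Y\) have distinct first coordinates. The interior
of every dyadic rectangle of order \(k+j+1\) meets \(Y\), because its two
sides prescribe complementary digits of \(i\). Define
\[
 g_Y=\sum_{\by\in Y}\chi_\by,
 \qquad
 \Pi=\{w\in\cU:g_Y+w\geq0\text{ on }(0,1]^2\}.
\]
The set \(\Pi\) is a polyhedron that contains \(0\) and contains no line.
For \(w\in\Pi\), let \(Z_w\) be the zero set of \(g_Y+w\) in \((0,1]^2\). A
vertex \(w\) is determined by \(Z_w\).

The next proof uses a second-difference count familiar from the study of
subword complexity \cite{Cassaigne}.

\begin{lemma}[Zero sets are thin]\label{lem:thin}
Let \(w\in\Pi\), and let \(S,T\leq k+1\) be positive integers with
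\(S+T=k+j+1\). Then \(Z_w\) meets at most \(16j2^k\) of the
\((S,T)\)-rectangles.
\end{lemma}

\begin{proof}
Suppose that \(\bu\leq\bu'\) are points of \(Z_w\) lying in one
\((s,t)\)-rectangle \(R\) of order \(k+1\). An \((s',t')\)-rectangle of
order \(k+2\) has \(s'\leq s\) or \(t'\leq t\). On \(R\), its indicator
therefore depends on only one coordinate. Hence all mixed differences of
\(w\) inside \(R\) vanish, and \(f=g_Y+w\) satisfies
\[
 f(\bu)+f(\bu')-f(u_1,u_2')-f(u_1',u_2)
 =\bigl|Y\cap([u_1,u_1')\times[u_2,u_2'))\bigr|.
\]
The left-hand side is nonpositive, so
\begin{equation}\label{eq:empty}
 Y\cap\bigl([u_1,u_1')\times[u_2,u_2')\bigr)=\varnothing.
\end{equation}

Divide the \((S,T)\)-rectangles that meet \(Z_w\) into four classes
according to the parities of their column and row indices, and fix one
class. Call a dyadic rectangle \emph{occupied} if it contains a member of
this class. For \(s\leq S\) and \(t\leq T\), let \(P(s,t)\) be the number
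of occupied \((s,t)\)-rectangles.

Let \(s<S\), \(t<T\) and \(s+t\geq k+1\). The lower left and upper right
quarters of an \((s,t)\)-rectangle cannot both be occupied. Otherwise, the
two members of the class would differ by at least two in each index. A
whole \((S,T)\)-rectangle, and hence a point of \(Y\), would lie between
them, contrary to \eqref{eq:empty}.

Thus an occupied \((s,t)\)-rectangle has one, two or three occupied
quarters. In each case this number is at most the number of its occupied
halves (left, right, lower and upper) minus one. Summation gives
\[
 P(s+1,t+1)-P(s,t+1)\leq P(s+1,t)-P(s,t).
\]
For \(S-j\leq s<S\), put \(t_0=k+1-s\), so that \(1\leq t_0\leq T\).
Iterating the last inequality, we obtain
\[
 P(s+1,T)-P(s,T)\leq P(s+1,t_0)-P(s,t_0)\leq P(s,t_0)\leq2^{k+1}.
\]
Also \(P(S-j,T)\leq2^{k+1}\), since \(S-j+T=k+1\). Therefore
\(P(S,T)\leq(j+1)2^{k+1}\leq4j2^k\). Adding the four classes completes the
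proof.
\end{proof}

\begin{proposition}[Many vertices]\label{prop:vertices}
Put \(D=j\lfloor(k+1)/j\rfloor2^k\). Then \(D\geq(k+1)2^{k-1}\) and
\[
 |\ver(\Pi)|\geq\bigl(\sqrt j/60\bigr)^D.
\]
\end{proposition}

\begin{proof}
The bound on \(D\) follows from \(\lfloor x\rfloor\geq x/2\) for
\(x\geq1\). For the second assertion, we cover a cube by sets of small
volume, one for each vertex.

Say that an \((a,k-a)\)-rectangle \(R\) has \emph{type} \(a\). Its Haar
function \(h_R\in\cU\) equals \(1\) on the lower left and upper right
quarters of \(R\), equals \(-1\) on the other two quarters, and vanishes
elsewhere. Let \(\mathbf h(\bu)\in\R^D\) list the values \(h_R(\bu)\) for
all rectangles of types \(0\leq a<j\lfloor(k+1)/j\rfloor\). We claim that
\begin{equation}\label{eq:cover}
 [-2^{-k},2^{-k}]^D\subseteq\bigcup_{w\in\ver(\Pi)}\conv\mathbf h(Z_w).
\end{equation}

Given \((c_R)\in[-1,1]^D\), let \(\mu\) be the measure on \((0,1]^2\) with
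the nonnegative density
\[
 \prod_a\Bigl(1+\sum_{R\text{ of type }a}c_Rh_R\Bigr).
\]
A product of Haar functions has integral zero if its largest type occurs
only once, as one sees by integrating in \(u_1\). The same holds if its
smallest type occurs only once, by integrating in \(u_2\). Expanding the
density, we conclude that \(\mu\) is a probability measure and that
\(\int h_R\,d\mu=2^{-k}c_R\).

Minimize \(\int g_Y\,d\mu'\) over all nonnegative measures \(\mu'\) on
\((0,1]^2\) that have the same integrals as \(\mu\) on \(\cU\). All
functions involved are constant on the cells of a finite grid, so this is
a finite linear program. It is feasible and bounded. Its dual maximizes
\(-\int w\,d\mu\) over \(\Pi\) and attains its optimum at a vertex \(w\).
By complementary slackness, an optimal \(\mu'\) is concentrated on
\(Z_w\). It is a probability measure, since \(\cU\) contains the indicator
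of the square. Thus \(2^{-k}(c_R)\in\conv\mathbf h(Z_w)\), which proves
\eqref{eq:cover}.

Group the types into blocks \(\{a_0,\ldots,a_0+j-1\}\). Each block
corresponds to \(\Delta=j2^k\) coordinates. Its Haar functions are
constant on \((S,T)\)-rectangles, where \(S=a_0+j\) and \(T=k-a_0+1\). By
Lemma~\ref{lem:thin}, the projection of \(\mathbf h(Z_w)\) to the block
consists of at most \(16\Delta\) vectors. Each has Euclidean norm
\(\sqrt j\). Their convex hull is covered by the simplices spanned by the
origin and at most \(\Delta\) of them. By Hadamard's inequality, its
volume is at most
\[
 \binom{16\Delta}{\Delta}\frac{j^{\Delta/2}}{\Delta!}
 \leq\Bigl(\frac{16e^2}{\sqrt j\,2^k}\Bigr)^{\Delta}.
\]
The set \(\conv\mathbf h(Z_w)\) lies in the product of its projections, so
its volume is at most \((16e^2j^{-1/2}2^{-k})^D\). Comparing volumes in
\eqref{eq:cover} and using \(8e^2<60\) proves the assertion.
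\end{proof}

Let \(X\) be the set of corners of all dyadic rectangles of order \(k+2\).
Then
\begin{equation}\label{eq:X}
 |X|\leq(k+3)2^{k+4},
 \qquad
 \cV(X)=\cU\oplus\cU',
\end{equation}
where \(\cU'\) consists of the members of \(\cV(X)\) that vanish on
\((0,1]^2\). Indeed, the indicator of a rectangle is an alternating sum of
the functions \(\chi_\bx\) at its corners. Conversely, for \(\bx\in X\),
the set \(\{\bu\in(0,1]^2:\bu\leq\bx\}\) is a disjoint union of dyadic
rectangles of order \(k+2\).

\begin{theorem}[Bivariate formulations are superlinear]\label{thm:plane}
We have \(\lambda_2(n)=\Omega(n\log\log\log n)\) and
\(\lambda_2(n)=O(n\log n)\).
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper}. For large \(n\), take the largest
\(k\) with \((k+3)2^{k+5}\leq n\), and put \(j=\lfloor\log_2k\rfloor\).
Then \(|X\cup Y|\leq n\), \(D=\Omega(n)\) and \(j=\Omega(\log\log n)\). The
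functions \(g_Y+w\), \(w\in\ver(\Pi)\), belong to \(\cV_+(X\cup Y)\) and
have different zero sets. Thus \(\cK(X\cup Y)\) has at least
\((\sqrt j/60)^D\) nonempty faces. Apply Proposition~\ref{prop:local} and
\eqref{eq:goemans} to a copy of \(X\cup Y\) in \((0,\frac14]^2\).
\end{proof}

\subsection{From vertices to facets}

To obtain facets rather than faces, we extend \(g_Y\) from the upper
half-plane to an extreme function.

\begin{lemma}[An extreme extension]\label{lem:extreme}
There are a set \(Y'\subseteq\R^2\) with \(|Y'|=4N\) and a function \(g\)
spanning an extreme ray of \(\cV_+(Y')\) such that \(g=g_Y\) on
\(\{u_2>0\}\).
\end{lemma}

\begin{proof}
List \(Y\) as \(\by_1,\ldots,\by_N\), with first coordinates
\(\xi_1<\cdots<\xi_N\). Choose numbers
\(\eta_1<\xi_1<\eta_2<\cdots<\eta_N<\xi_N\), and put \(\eta_{N+1}=\eta_1\).
Let \(Y'\) consist of the \(4N\) points occurring in
\[
 g_0=\sum_{i=1}^N\bigl(\chi_{\by_i}-\chi_{(\eta_i,0)}
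 -\chi_{(\xi_i,-i)}+\chi_{(\eta_{i+1},-i)}\bigr).
\]
This function equals \(g_Y\) for \(u_2>0\) and vanishes for \(u_2\leq-N\).
On the strip \(-i<u_2\leq-i+1\), where \(i\in[N]\), it is the indicator of
the condition
\[
 u_1\in(\eta_1,\xi_i]\cup\bigcup_{s=i+1}^N(\eta_s,\xi_s].
\]
Hence \(g_0\in\cV_+(Y')\).

Let \(f\in\cV(Y')\) vanish wherever \(g_0\) does. Denote its coefficients
at \(\by_s\) and \((\eta_s,0)\) by \(\tau_s\) and \(-\gamma_s\). Each
vertical line that meets \(Y'\) contains exactly two of its points. Their
coefficients are opposite, because \(f=0\) for \(u_2\leq-N\). On the
\(i\)-th strip we therefore have
\[
 f(\bu)=\sum_{s=i}^N\tau_s\ind_{\{u_1\leq\xi_s\}}
 -\gamma_1\ind_{\{u_1\leq\eta_1\}}
 -\sum_{s=i+1}^N\gamma_s\ind_{\{u_1\leq\eta_s\}}.
\]
This expression vanishes at \(u_1=\eta_1\) and immediately to the right of
\(\xi_i\). Subtracting the two values gives \(\tau_i=\gamma_1\). Thus
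\(f=\gamma_1g_Y\) on \(\{u_2>0\}\).

Write \(g_0\) as a sum of functions spanning extreme rays of the pointed
cone \(\cV_+(Y')\). Each summand vanishes wherever \(g_0\) does, and is
therefore a multiple of \(g_Y\) on \(\{u_2>0\}\). At least one of the
multipliers is positive. Rescaling that summand gives \(g\).
\end{proof}

\begin{theorem}[Optimal length of a finite test]\label{thm:facets}
For every fixed \(d\geq3\),
\[
 \log\varphi_d(n)=\Theta(n\log\log n).
\]
Thus, for suitable sets of at most \(n\) points, every system of linear
inequalities in the data that characterizes exact interpolation has
\(\exp(\Omega(n\log\log n))\) members.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper}. Appending constant coordinates to a
configuration does not change its cone. By Proposition~\ref{prop:local},
it therefore suffices to find \(\widehat X\subseteq\R^3\) with at most
\(n\) points such that \(\cV_+(\widehat X)\) has
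\(\exp(\Omega(n\log\log n))\) extreme rays.

Take \(Y'\) and \(g\) from Lemma~\ref{lem:extreme}, and put
\[
 \widehat\Pi=\{w\in\cV(X):g+w\geq0\text{ on }\R^2\}.
\]
By \eqref{eq:X}, this is the product of \(\Pi\) and a polyhedron in
\(\cU'\). The latter contains \(0\) and no line, so it has a vertex. Hence
\(|\ver(\widehat\Pi)|\geq|\ver(\Pi)|\).

For an integer \(M\geq1\), let
\[
 \widehat X=(X\times[M])\cup(Y'\times\{M+1\}).
\]
A function \(f\in\cV(\widehat X)\) is determined by its layers
\(f_i=f(\cdot,\cdot,i)\), \(i\in[M+1]\), and it is nonnegative exactly when
all layers are. The possible layers are precisely those with
\[
 f_{M+1}\in\cV(Y'),
 \qquad
 f_i-f_{M+1}\in\cV(X)\quad(i\in[M]).
\]
Choose vertices \(w_1,\ldots,w_M\) of \(\widehat\Pi\), and define \(f\) by
\(f_{M+1}=g\) and \(f_i=g+w_i\).

We check that \(f\) spans an extreme ray. Let \(f'\in\cV(\widehat X)\)
satisfy \(0\leq f'\leq f\). Since \(g\) is extreme, \(f'_{M+1}=cg\) for
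some \(c\). For \(i\in[M]\), the function \(f'_i-cf_i\) then lies in
\(\cV(X)\) and vanishes on the zero set of \(g+w_i\). As \(w_i\) is a
vertex, this function is zero. Thus \(f'=cf\).

Different choices of vertices give different rays, because the top layer
is always \(g\neq0\). By Proposition~\ref{prop:vertices}, there are at
least \((\sqrt j/60)^{MD}\) extreme rays. For large \(n\), choose
\[
 k=\bigl\lfloor\tfrac13\log_2n\bigr\rfloor,
 \qquad j=k+1,
 \qquad M=\Bigl\lfloor\frac{n}{(k+3)2^{k+5}}\Bigr\rfloor.
\]
Then \(|\widehat X|\leq n/2+2^{2k+4}\leq n\), while
\(MD=M(k+1)2^k=\Omega(n)\) and \(j=\Omega(\log n)\). This gives the
required number of extreme rays.
\end{proof}

\section{Conclusion and outlook}

For every fixed \(d\geq3\), the linear system of \cite{OVZ}, whose size
can be of order \(n^d\), may be replaced by one of size \(O(n^{d/2})\). In
the worst case this order is optimal, even among formulations over cones
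of bounded height. The shortest test without auxiliary variables has
worst-case length \(\exp(\Theta(n\log\log n))\).

Three questions remain. For \(d=2\), our bounds determine the order of
neither \(\lambda_2(n)\) nor \(\log\varphi_2(n)\). Next,
Theorem~\ref{thm:conic} does not exclude smaller semidefinite formulations
with large blocks. Finally, the reconstruction \eqref{eq:interpolant} uses
nonnegative measures. It does not cover the \(k\)-increasing quasi-copulas
with \(k<d\) treated in \cite[Section~5]{OVZ}, and we do not know whether a
similar reduction is possible for them.

\end{document}
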